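# Distributed multi-penalty regularization with an active second penalty: faster rates and more machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin and Shi proved that distributed multi-penalty regularization keeps the learning rate of regularized least squares when the second penalty is negligibly small. We extend their theorem to a random second penalty of arbitrary size. Such a penalty can improve both the learning rate and the admissible number of local machines by powers of the sample size. The bounds apply to manifold regularization with no change to the loss. For Sobolev kernels and a graph of random edges we prove matching lower bounds. They give the exact order of the best attainable error for every sample size, number of machines and number of edges.

**Keywords:** Learning theory; Distributed learning; Multi-penalty regularization; Manifold regularization; Integral operator

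## 1. Introduction

A second penalty lets a kernel method use information that the kernel does not encode, such as cluster structure, an invariance or a differential equation. Manifold regularization [2] is the standard example. For large data sets such methods are combined with divide-and-conquer [23], and each machine builds its own noisy version of the penalty. We study how much these local penalties can improve the averaged estimator.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. A sample $D\subset\mathcal X\times\mathbb R$ of size $N=mn$ is split into subsets $D_1,\dots,D_m$ of size $n\ge2$. Machine $j$ runs multi-penalty regularized least squares (MP-RLS),

$$
f_{D_j,\lambda_1,\lambda_2}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda_1\|f\|_K^2+\lambda_2\|J_{D_j}f\|_K^2\Big\},\tag{1.1}
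$$

where $J_{D_j}$ is a data-dependent bounded operator on $\mathcal H_K$. The global estimator is

$$
\overline f_{D,\lambda_1,\lambda_2}=\frac1m\sum_{j=1}^m f_{D_j,\lambda_1,\lambda_2}.\tag{1.2}
$$

The choice $\lambda_2=0$ gives distributed regularized least squares (RLS).

Guo, Lin and Shi [8, Theorem 2.1] treat regularity $r\in[\frac12,1]$, capacity exponent $\beta\in(0,1]$ and $\|J_{D_j}^TJ_{D_j}\|\le c_J$. They obtain mean squared error $O(N^{-2r/(2r+\beta)})$ when

$$
\lambda_1=N^{-\frac1{2r+\beta}},\qquad \lambda_2=\frac{\lambda_1^{2r}}{2c_J},\qquad m\le N^{\frac{2r-1}{2r+\beta}}.\tag{1.3}
$$

Under (1.3) the second penalty is at most half of the first, and it enters the analysis only as a perturbation.

We prove a bound for all $\lambda_2\ge0$ that contains this theorem. When the second penalty is informative, the exponent $\beta$ of $\mathcal H_K$ is replaced by the exponent of the subspace that the penalty leaves free, and the limit on $m$ changes accordingly. The algorithm does not need to know this subspace. In an example in Section 3, [8] gives the rate $N^{-2/3}$ on one machine, and no tuning of distributed RLS is faster. Algorithm (1.2) attains the minimax rate $N^{-8/9}$ there on $N^{8/9}$ machines.

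The difficulty is that a large random penalty cannot be handled by a Neumann expansion. The local samples may also be too small for empirical operators to concentrate in norm. We instead prove a fourth-moment inequality for empirical inverses and apply it twice, once to the penalty and once to the labeled inputs.

## 2. Optimal learning rates for distributed MP-RLS

The sample is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho(x)=E[y\mid x]$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa=\max\{1,\sup_x\|K_x\|_K\}$. The integral operator $L_Kf=\int f(x)K_x\,d\rho_X$ satisfies $\|f\|_\rho^2=\langle L_Kf,f\rangle$ on $\mathcal H_K$. The order on self-adjoint operators is denoted by $\preceq$.

Each machine may also hold auxiliary data, such as unlabeled points. These data are independent of $D$ and i.i.d. across machines. Every machine applies the same measurable rule to its inputs and auxiliary data to form $J_{D_j}$. Thus $J_{D_j}$ does not depend on the labels, a property also used in the proof of [8, Theorem 5.7].

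### 2.1. Assumptions and main results

We use the usual regularity condition and a variance bound on the noise.

**Assumption 1.** $f_\rho=L_K^rh_\rho$ for some $h_\rho\in L^2_{\rho_X}$ and $\frac12\le r\le1$.

We identify $f_\rho$ with its representative $L_K^{r-1/2}g\in\mathcal H_K$, where $\|g\|_K\le\|h_\rho\|_\rho$.

**Assumption 2.** $E[(y-f_\rho(x))^2\mid x]\le M^2$ almost surely.

We measure the capacity of subspaces as well as that of $\mathcal H_K$. Fix $C_0\ge\kappa^2$. For a closed subspace $\mathcal H\subseteq\mathcal H_K$, let $L_{\mathcal H}$ be the compression of $L_K$ to $\mathcal H$. We say that $\mathcal H$ has *type* $(\beta,\alpha)$, where $0<\beta\le\alpha\le1$, if for all $\lambda>0$ and $f\in\mathcal H$,

$$
\operatorname{Tr}\big((L_{\mathcal H}+\lambda I)^{-1}L_{\mathcal H}\big)\le C_0\lambda^{-\beta},\qquad
\|f\|_\infty^2\le C_0\lambda^{-\alpha}\big(\|f\|_\rho^2+\lambda\|f\|_K^2\big).\tag{2.1}
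$$

**Assumption 3.** $\mathcal H_K$ has type $(\beta,\alpha)$.

The second inequality in (2.1) is the embedding condition of [17]. It always holds with $\alpha=1$, in which case Assumption 3 is the capacity assumption of [8].

The last assumption replaces the bound $c_J$. It says that the penalty contains $k$ random linear measurements which, on average, control the distance to a subspace $\mathcal H_0$.

**Assumption 4.** There are an integer $k\ge1$ and a bounded random vector $\zeta\in\mathcal H_K$ with the following properties.

(i) $J_{D_j}^TJ_{D_j}\succeq\widetilde B_j$, where $\widetilde B_j$ is an average of finitely many operators determined by the auxiliary data. Each of these operators is distributed as $\frac1k\sum_{i=1}^k\zeta_i\otimes\zeta_i$, with $\zeta_i$ independent copies of $\zeta$.

(ii) There are a closed subspace $\mathcal H_0$ of type $(\beta_0,\alpha_0)$, with $\beta_0\le\beta$ and $\alpha_0\le\alpha$, and a linear map $\Pi:\mathcal H_K\to\mathcal H_0$ with $\|\Pi\|\le C_0$, such that almost surely, for all $f\in\mathcal H_K$,

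$$
\|f-\Pi f\|_\rho^2\le C_0E\langle\zeta,f\rangle^2,\qquad \langle\zeta,f\rangle^2\le C_0\|f-\Pi f\|_\infty^2 .
$$

Every penalty satisfies Assumption 4 with $k=1$, $\zeta=0$, $\mathcal H_0=\mathcal H_K$ and $\Pi=I$. Section 3 gives choices with $\beta_0<\beta$.

Set $p=2$ if $J_{D_j}^TJ_{D_j}=\widetilde B_j$ almost surely, and $p=1$ otherwise. The mismatch between the penalty and the target is measured by

$$
\eta=E\|J_{D_1}f_\rho\|_K^2 .
$$

**Theorem 2.1.** *Under Assumptions 1–4, let $N^{-1/(2r+\beta_0)}\le\lambda_1\le1$ and $\lambda_2\ge0$, and put*

$$
\Lambda=\max\big\{1,\min\{\lambda_2,\lambda_1k^{1/\alpha}\}\big\}.
$$

*If*

$$
m\le N\min\{\lambda_1^{\alpha_0},\ \Lambda^{1-\alpha}\lambda_1^{\alpha}\},\tag{2.2}
$$

*then*

$$
E\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_\rho^2\le C\Big\{\lambda_1^{2r}+\lambda_2\eta+\frac{\lambda_1^{-\beta_0}+\Lambda^{\beta-p}\lambda_1^{-\beta}}N\Big\}.\tag{2.3}
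$$

*The constant $C$ depends only on $\kappa,M,\|h_\rho\|_\rho,C_0$ and the exponents.*

To recover [8, Theorem 2.1], make the trivial choice in Assumption 4 and take $\alpha=\alpha_0=1$, $\beta_0=\beta$. Then $\eta\le c_J\|f_\rho\|_K^2$, so the parameters in (1.3) give the rate $N^{-2r/(2r+\beta)}$ for all $m\le N^{(2r+\beta-1)/(2r+\beta)}$.

Our main interest is the case $\Lambda>1$, where the second penalty reduces the variance in (2.3) and relaxes (2.2). To optimize the bound, define

$$
\begin{aligned}
a_1&=N^{-\frac1{2r+\beta_0}},&
a_2&=\min\Big\{N^{-\frac1{2r+\beta}},\ \big(Nk^{\frac{p-\beta}\alpha}\big)^{-\frac1{2r+p}}\Big\},\\
a_3&=n^{-\frac1{\alpha_0}},&
a_4&=n^{-1}\max\{n,k\}^{1-\frac1\alpha},
\end{aligned}
\qquad \lambda_*=\max_{1\le i\le4}a_i.\tag{2.4}
$$

**Theorem 2.2.** *Under Assumptions 1–4, the choice $\lambda_1=\lambda_*$, $\lambda_2=\lambda_*k^{1/\alpha}$ gives, for every $m$,*

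$$
E\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_\rho^2\le C(\lambda_*^{2r}+\lambda_2\eta).
$$

*In particular, suppose that $\beta<p$, $\lambda_2\eta\le\lambda_*^{2r}$ and*

$$
k\ge N^{\frac{\alpha(p-\beta_0)}{(p-\beta)(2r+\beta_0)}},\qquad
m\le\min\Big\{N^{\frac{2r+\beta_0-\alpha_0}{2r+\beta_0}},\ k^{\frac1\alpha-1}N^{\frac{2r+\beta_0-1}{2r+\beta_0}}\Big\}.\tag{2.5}
$$

*Then the error is $O\big(N^{-2r/(2r+\beta_0)}\big)$.*

Theorem 3.2 exhibits a model in which none of the four terms in (2.4) can be improved.

### 2.2. Related work and discussions

Optimal rates for distributed RLS were obtained in [23,11]. Lin and Cevher [10] allow $m\le N^\theta$ for every $\theta<(2r+\beta-1)/(2r+\beta)$, and Lin, Wang and Zhou [12] reach the endpoint up to logarithms. Sun and Wu [18] give capacity-independent bounds without logarithms. Limits on $m$ for splines and other specific kernels are studied in [15,13]. For two penalties, [1] treats one machine, and [22] extends [8] to distribution regression under the same restriction on $m$. In [5] and [8, Theorem 3.1], unlabeled data increase the number of machines after being inserted into the loss. None of these results improves on the rate $N^{-2r/(2r+\beta)}$. That rate is minimax under the assumptions of [8], so a faster rate must use information carried by the penalty.

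On one machine, a second penalty is known to help. It can be viewed as a deformation of the kernel [16], and it has been analyzed for Laplacian penalties [4] and physical constraints [6,24]. Brogat-Motte, Bona-Pellissier, Meanti and Rosasco [3] prove fast rates when a differential penalty is itself sampled. Their work is the closest predecessor of the acceleration in Theorem 2.2. The gain from restricting RLS to functions invariant under a known group is determined in [19]. To our knowledge, the new results here are the distributed bounds for an active random penalty, the resulting increase in the number of machines, and the matching lower bound in all of $N$, $m$ and $k$.

The proof of Lemma 4.1 corrects a residual with a fresh part of the sample, an idea from Gross's golfing scheme [7]. The leave-one-out step in Proposition 4.4 is standard; see [14].

We prove sharpness for $p=2$, $\alpha=\beta$, $\alpha_0=\beta_0$ and $\eta=0$, and do not claim it in the other cases. Theorem 5.1 gives a bound for penalties that do not satisfy Assumption 4(ii).

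## 3. Applications to distributed manifold regularization

Let $w:\mathcal X^2\to[0,1]$ be a symmetric measurable weight. For a random pair $(z,z')$ define

$$
\mathcal E(f)=E\big[w(z,z')(f(z)-f(z'))^2\big].
$$

We consider two local graphs. In each case $J_{D_j}$ is the positive square root of the operator defined by the displayed form.

**(G1)** Each machine has $u\ge n$ unlabeled points drawn independently from $\rho_X$. With $X_j$ the list of all its $n+u$ inputs,

$$
\|J_{D_j}f\|_K^2=\frac1{(n+u)^2}\sum_{x,x'\in X_j}w(x,x')(f(x)-f(x'))^2 .
$$

This is the manifold regularization of [2]. Here $(z,z')\sim\rho_X\otimes\rho_X$, and we use $k=\lfloor u/2\rfloor$ and $p=1$.

**(G2)** Each machine has $k$ independent unlabeled edges $(z_i,z_i')$ distributed as $(z,z')$, for example two views of the same object, and

$$
\|J_{D_j}f\|_K^2=\frac1k\sum_{i=1}^kw(z_i,z_i')(f(z_i)-f(z_i'))^2 .
$$

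Here $p=2$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. Let $\mathcal E$ vanish on a closed subspace $\mathcal H_0$ of type $(\beta_0,\alpha_0)$, with $\beta_0\le\beta$ and $\alpha_0\le\alpha$. Suppose that a bounded linear map $\Pi:\mathcal H_K\to\mathcal H_0$ satisfies*

$$
\|f-\Pi f\|_\rho^2\le C_1\mathcal E(f),\qquad f\in\mathcal H_K.\tag{3.1}
$$

*Then the conclusions of Theorems 2.1 and 2.2 hold for (G1) and (G2), with $\eta\le\mathcal E(f_\rho)$ and constants depending also on $C_1$ and $\|\Pi\|$.*

As a first example, let $\mathcal X$ have finitely many connected components and let $\rho_X$ have full support. Join two points with weight one when their distance is less than a fixed $\epsilon$, chosen below the gaps between components. Suppose that $\alpha<1$ and that $\mathcal H_K$ contains the indicators of the components. Let $\mathcal H_0$ be their span, and let $\Pi$ take componentwise means.

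To verify (3.1), cover each component by finitely many open balls of radius $\epsilon/4$. The variance of $f$ on the union of two intersecting balls is $O(\mathcal E(f))$, and any two balls in a component are linked by a chain of intersecting balls. The space $\mathcal H_0$ has type $(\beta_0,\beta_0)$ for every $\beta_0\in(0,\beta]$. Hence, for $f_\rho\in\mathcal H_0$ and any $\theta<1$, the unmodified algorithm (G1) attains the rate $N^{-\theta}$ on $N^\theta$ machines once $u$ is a sufficiently large power of $N$.

Our second example has an infinite-dimensional $\mathcal H_0$. Fix integers $1\le d_0<d$ and $\tau>d/2$. Let $\rho_X$ be uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and take the Sobolev kernel

$$
K(x,x')=\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^{-\tau}e^{2\pi i\omega\cdot(x-x')}.
$$

Use (G2) with $w=1$, where $z$ is uniform and $z'$ is obtained by resampling the last $d-d_0$ coordinates of $z$. The noise is standard Gaussian and independent of the inputs. The target belongs to

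$$
\mathcal F=\{L_K^rh:\ \|h\|_\rho\le1,\ h\text{ depends only on the first }d_0\text{ coordinates}\}.
$$

**Theorem 3.2.** *In this model let $\frac12\le r\le1$, and define $\lambda_*$ by (2.4) with $p=2$, $\alpha=\beta=d/(2\tau)$ and $\alpha_0=\beta_0=d_0/(2\tau)$. There are $c,C>0$, depending only on $d,d_0,\tau,r$, such that for all $m\ge1$, $n\ge2$ and $k\ge1$,*

$$
c\lambda_*^{2r}\le\inf_{\lambda_1>0,\ \lambda_2\ge0}\ \sup_{f_\rho\in\mathcal F}E\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_\rho^2\le C\lambda_*^{2r}.\tag{3.2}
$$

*Every estimator has worst-case error at least $cN^{-2r/(2r+\beta_0)}$ on $\mathcal F$. For every $\lambda_1$, distributed RLS has worst-case error at least*

$$
c\big(N^{-2r/(2r+\beta)}+n^{-2r/\beta}\big).\tag{3.3}
$$

For instance, take $d=\tau=4$, $d_0=1$ and $r=\frac12$. The best-tuned error of (1.2) has exact order

$$
N^{-8/9}+\min\Big\{N^{-2/3},\frac1{kN^{1/3}}\Big\}+\frac1{n^8}+\frac1{n\max\{n,k\}}.
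$$

The minimax rate $N^{-8/9}$ is therefore attained if and only if, up to constants,

$$
k\ge N^{5/9}\qquad\text{and}\qquad m\le\min\{N^{8/9},kN^{1/9}\}.
$$

By (3.3), one penalty gives at best $N^{-2/3}$, and gives that rate on at most $O(N^{2/3})$ machines.

## 4. Operator estimates and error decomposition

We work on one machine and drop its index. Write $L=L_K$, $J=J_{D_1}$, $\widetilde B=\widetilde B_1$, $B=E[\zeta\otimes\zeta]$, and

$$
\widehat L=\frac1n\sum_{i\le n}K_{x_i}\otimes K_{x_i},\qquad L_-=\frac1n\sum_{i<n}K_{x_i}\otimes K_{x_i},
$$

$$
G=(\widehat L+\lambda_1I+\lambda_2J^TJ)^{-1},\qquad G_-=(L_-+\lambda_1I+\lambda_2\widetilde B)^{-1}.
$$

The local estimator is $\frac1n\sum_iy_iGK_{x_i}$, and $G\preceq G_-$. The symbols $\lesssim$ and $\gtrsim$ hide constants with the dependence allowed in the statement being proved.

### 4.1. Moment estimates for operator inverses

Let $\|U\|_q$ denote the Schatten norm, so that $\|U\|_4^4=\operatorname{Tr}[(U^TU)^2]$. For random $U$ put $[U]=(E\|U\|_4^4)^{1/4}$. We use two elementary facts. First, $\|X^{1/2}U\|_4$ is increasing in $X\succeq0$. Second, for self-adjoint $X$ and self-adjoint Hilbert–Schmidt $\Gamma$, the Cauchy–Schwarz inequality gives

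$$
\operatorname{Tr}[(X\Gamma)^2]\le\operatorname{Tr}[X^2\Gamma^2].\tag{4.1}
$$

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_n$, $n\ge1$, be independent copies of a bounded random vector $\xi\in\mathcal H_K$. Put $A=E[\xi\otimes\xi]$ and $A_n=\frac1n\sum_i\xi_i\otimes\xi_i$, and let $P$ be positive and invertible. Suppose that for some $c\ge1$ and $0<\gamma\le1$, almost surely,*

$$
\langle\xi,f\rangle^2\le c\,n\,t^{-\gamma}\langle(A+tP)f,f\rangle\qquad(t\ge1,\ f\in\mathcal H_K).\tag{4.2}
$$

*Then every deterministic $U$ with $\|U\|_4<\infty$ satisfies*

$$
\big[(A_n+P)^{-1/2}U\big]\le C(c,\gamma)\,\|(A+P)^{-1/2}U\|_4 .
$$

**Proof.** Let $\theta=2^{1/\gamma}\ge2$, $\varepsilon=1/(8\theta)$ and $t_*=(4c/\varepsilon)^{1/\gamma}$. Choose $q$ with $2^q\le n<2^{q+1}$. For $0\le l\le q$ set $t_l=t_*\theta^{q-l}$ and $T_l=A+t_lP$. By (4.2),

$$
\|T_l^{-1/2}\xi\|_K^2\le\varepsilon2^{l-1}.\tag{4.3}
$$

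We show by induction on $l$ that, for every $U$,

$$
\big[(A_{2^l}+t_lP)^{-1/2}U\big]\le4\|T_l^{-1/2}U\|_4.\tag{4.4}
$$

For $l=0$, (4.3) gives $A\preceq T_0/2$. Hence $t_0P\succeq T_0/2$, which implies (4.4).

Let $l\ge1$ and $b=2^{l-1}$. Write $A_{2^l}=(A'+A'')/2$, where $A'$ and $A''$ are the independent empirical operators of the two halves. Put

$$
\Delta=T_l^{-1/2}(A'-A)T_l^{-1/2}=\frac1b\sum_{i=1}^bX_i,\qquad X_i=T_l^{-1/2}(\xi_i\otimes\xi_i-A)T_l^{-1/2}.
$$

The $X_i$ are independent and centered. With $F=\varepsilon b$, (4.3) gives $\|X_i\|\le F$ and $EX_i^2\preceq FI$, and therefore $EX_i^4\preceq F^3I$. For a unit vector $g$, the three pairings in the expansion of $E\langle\Delta^4g,g\rangle$ are

$$
\|(EX_1^2)g\|_K^2,\qquad E\|X_2X_1g\|_K^2,\qquad E\langle X_2X_1g,X_1X_2g\rangle .
$$

Each is at most $F^2$, the last by Cauchy–Schwarz. Consequently

$$
E\Delta^2\preceq\varepsilon I,\qquad E\Delta^4\preceq b^{-4}(bF^3+3b^2F^2)I\preceq4\varepsilon^2I .
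$$

Set $Z=T_l^{-1/2}U$ and $\Gamma=ZZ^T$. By (4.1),

$$
E\|(A'+t_lP)^{1/2}T_l^{-1}U\|_4^4=E\operatorname{Tr}[((I+\Delta)\Gamma)^2]\le(1+\varepsilon)\|Z\|_4^4,\tag{4.5}
$$

$$
E\|\Delta Z\|_4^4=E\operatorname{Tr}[(\Delta^2\Gamma)^2]\le4\varepsilon^2\|Z\|_4^4.\tag{4.6}
$$

Now decompose

$$
U=(A'+t_lP)T_l^{-1}U-T_l^{1/2}\Delta Z .
$$

The operator $S=A_{2^l}+t_lP$ dominates both $\frac12(A'+t_lP)$ and $\theta^{-1}(A''+t_{l-1}P)$. For the first term of the decomposition, use the first domination and (4.5). The second term is independent of $A''$, so we may use the second domination and apply the induction hypothesis conditionally on $A'$. Since $T_{l-1}\succeq T_l$, (4.6) gives

$$
[S^{-1/2}U]\le\sqrt2(1+\varepsilon)^{1/4}\|Z\|_4+4\sqrt\theta\,[\Delta Z]
\le\big(2+4\sqrt{2\theta\varepsilon}\big)\|Z\|_4=4\|Z\|_4 .
$$

This proves (4.4). Finally, $A_n+P\succeq t_*^{-1}(A_{2^q}+t_*P)$ and $T_q\succeq A+P$. The lemma follows with $C=4\sqrt{t_*}$. □

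We apply the lemma to both sources of randomness. For $0\le s\le\lambda_2$ put

$$
P=\lambda_1I+sB,\qquad T=L+P.
$$

We require that for some $c\ge1$ and $0<\gamma\le1$, almost surely, for all $t\ge1$ and $f\in\mathcal H_K$,

$$
\|f\|_\infty^2\le c\,n\,t^{-\gamma}\langle(L+tP)f,f\rangle,\qquad
s\langle\zeta,f\rangle^2\le c\,k\,t^{-\gamma}\langle(sB+t\lambda_1I)f,f\rangle.\tag{4.7}
$$

**Proposition 4.2.** *Under Assumption 4(i) and (4.7), there is $C=C(c,\gamma)$ such that $[G_-^{1/2}U]\le C\|T^{-1/2}U\|_4$ for all deterministic $U$ with $\|U\|_4<\infty$. Moreover, $EG\preceq C^2T^{-1}$.*

**Proof.** We have $G_-\preceq(L_-+\lambda_1I+s\widetilde B)^{-1}$. The map $X\mapsto\|U^TX^{-1}U\|_2^2$ is convex on positive invertible operators, because inversion is operator convex and $\|\cdot\|_2^2$ is convex and increasing on positive operators. We may therefore replace $\widetilde B$ by $\frac1k\sum_i\zeta_i\otimes\zeta_i$.

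Condition on the labeled inputs and apply Lemma 4.1 to the $k$ vectors $\sqrt s\,\zeta_i$, with $L_-+\lambda_1I$ in the role of $P$. Its hypothesis follows from the second part of (4.7). This gives

$$
[G_-^{1/2}U]\lesssim\big[(L_-+P)^{-1/2}U\big].
$$

Next, $L_-+P\succeq\frac12\big(\frac n{n-1}L_-+P\big)$. Apply Lemma 4.1 to $K_{x_1},\dots,K_{x_{n-1}}$, using the first part of (4.7) and $n\le2(n-1)$. This proves the first claim.

Taking $U$ of rank one gives $E\langle G_-g,g\rangle^2\le C^4\langle T^{-1}g,g\rangle^2$ for every $g$. The second claim follows from Jensen's inequality and $G\preceq G_-$. □

We also need a standard, cruder estimate. Its logarithm will be divided by $m$, which makes it harmless.

**Lemma 4.3.** *Let $\nu=40\kappa^2\log(eN)/n$. With probability at least $1-N^{-2}$, $L\preceq2\widehat L+\nu I$.*

**Proof.** We may assume $\nu<\|L\|$. We use [20, Theorem 7.7.1]: if $Y_i$ are independent centered symmetric matrices with $Y_i\preceq RI$ and $\sum_iEY_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+R/3$,

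$$
\operatorname{Prob}\Big\{\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big\}\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).
$$

Put $a=40\log(eN)$ and

$$
Y_i=\tfrac1n(L+\nu I)^{-1/2}(L-K_{x_i}\otimes K_{x_i})(L+\nu I)^{-1/2}.
$$

Since $a<n$, we can take $R=1/a$ and $V=a^{-1}L(L+\nu I)^{-1}$. Then $\|V\|\le1/a$ and $\operatorname{Tr}V/\|V\|\le2\kappa^2/\nu=2n/a$. Apply the inequality with $t=\frac12$ to the compressions onto the leading eigenspaces of $L$, and let the dimension increase. It follows that $\sum_iY_i\preceq\frac12I$ outside an event of probability at most $ne^{-a/10}\le N^{-2}$. This is the claimed inequality. □

### 4.2. Error decomposition

**Proposition 4.4.** *Suppose Assumptions 1, 2 and 4(i) hold and $\lambda_1\le1$. Put $v=\lambda_1f_\rho+\lambda_2J^TJf_\rho$. Then*

$$
E\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_\rho^2
\le\Big(\|L^{1/2}(EG)L^{1/2}\|+2+\frac{\nu}{m\lambda_1}\Big)E\langle Gv,v\rangle
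+\frac{M^2}NV_p+\frac{4\kappa^4\|f_\rho\|_K^2}{N^2\lambda_1},
$$

*where $V_1=E\operatorname{Tr}(LG)$ and $V_2=E\|G_-^{1/2}L^{1/2}\|_4^4$. The bound with $V_1$ is valid also when $p=2$.*

**Proof.** The local error is

$$
e+\frac1n\sum_i(y_i-f_\rho(x_i))GK_{x_i},\qquad e=G\widehat Lf_\rho-f_\rho=-Gv.
$$

Given all inputs and auxiliary data, the noise variables are independent and centered. Since the machines are i.i.d.,

$$
E\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_\rho^2\le\|Ee\|_\rho^2+\frac1mE\|e\|_\rho^2+\frac{M^2}NE\operatorname{Tr}(LG\widehat LG).
$$

For the first term, let $\|g\|_K=1$. By Cauchy–Schwarz,

$$
\langle L^{1/2}Ee,g\rangle^2=\big(E\langle G^{1/2}v,G^{1/2}L^{1/2}g\rangle\big)^2\le\|L^{1/2}(EG)L^{1/2}\|\,E\langle Gv,v\rangle .
$$

For the second term, on the event of Lemma 4.3 we have $L\preceq(2+\nu/\lambda_1)G^{-1}$, and so $\|e\|_\rho^2\le(2+\nu/\lambda_1)\langle Gv,v\rangle$. Off this event we use

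$$
\|G\widehat L\|\le\|G^{1/2}\|\,\|G^{1/2}\widehat L^{1/2}\|\,\|\widehat L^{1/2}\|\le\kappa\lambda_1^{-1/2},
$$

which gives $\|e\|_\rho^2\le4\kappa^4\|f_\rho\|_K^2/\lambda_1$.

For the third term, $G\widehat LG\preceq G$ bounds the expected trace by $V_1$. If $p=2$, the Sherman–Morrison formula gives

$$
GK_{x_n}=\frac{G_-K_{x_n}}{1+\langle G_-K_{x_n},K_{x_n}\rangle/n}.\tag{4.8}
$$

In this case $G$ is symmetric in the inputs and $G_-$ is independent of $x_n$. Hence

$$
E\operatorname{Tr}(LG\widehat LG)=E\|GK_{x_n}\|_\rho^2\le E\|G_-K_{x_n}\|_\rho^2=E\operatorname{Tr}[(LG_-)^2]=V_2.\qquad\square
$$

## 5. Proof of main results

### 5.1. Proof of error bounds for distributed MP-RLS

We begin with a general estimate that uses neither Assumption 3 nor Assumption 4(ii).

**Theorem 5.1.** *Suppose Assumptions 1, 2, 4(i) and condition (4.7) hold, $\lambda_1\le1$, and $cN\lambda_1\ge\log(eN)$. Then*

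$$
E\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_\rho^2\le C\Big\{\lambda_1^{2r}+\lambda_2\eta+\frac{1+\operatorname{Tr}[(LT^{-1})^p]}N\Big\},
$$

*where $C$ depends only on $c,\gamma,\kappa,M,\|h_\rho\|_\rho$. The bound with $p=1$ is always valid.*

**Proof.** Proposition 4.2 gives $\|L^{1/2}(EG)L^{1/2}\|\lesssim1$ and $V_p\lesssim\operatorname{Tr}[(LT^{-1})^p]$. Since $\lambda_2JGJ^T\preceq I$,

$$
E\langle Gv,v\rangle\le2\lambda_1^2E\langle Gf_\rho,f_\rho\rangle+2\lambda_2\eta
\lesssim\lambda_1^2\langle(L+\lambda_1I)^{-1}f_\rho,f_\rho\rangle+\lambda_2\eta .
$$

The first term on the right is at most $\lambda_1^{2r}\|h_\rho\|_\rho^2$, because $x^{2r-1}/(x+\lambda_1)\le\lambda_1^{2r-2}$ for $x\ge0$. Finally, $\nu/(m\lambda_1)\le40\kappa^2c$ and $(N^2\lambda_1)^{-1}\le c/N$. Insert these bounds into Proposition 4.4. □

**Proof of Theorem 2.1.** We apply Theorem 5.1 with $\gamma=\alpha_0$. Its condition on $\lambda_1$ holds because $N\lambda_1\ge N^{\beta_0/(1+\beta_0)}\gtrsim\log(eN)$. Condition (2.2) reads

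$$
n\ge\lambda_1^{-\alpha_0},\qquad n\ge\Lambda^{\alpha-1}\lambda_1^{-\alpha}.\tag{5.1}
$$

*Case 1: $\Lambda=1$.* Take $s=0$. Assumption 3 and (5.1) give (4.7), and $\operatorname{Tr}[(LT^{-1})^p]\le C_0\lambda_1^{-\beta}$. This proves (2.3).

*Case 2: $\Lambda>1$.* Take $s=\Lambda\le\lambda_2$ and put $\mu=\lambda_1/\Lambda$. Then $\mu^{-\alpha}\le k$ and $P=\Lambda(B+\mu I)$. Assumption 4(ii) gives $\|\Pi f\|_\rho^2\le2\|f\|_\rho^2+2C_0\langle Bf,f\rangle$. Together with the boundedness of $\Pi$, it therefore gives, for $t\ge1$,

$$
\|\Pi f\|_\rho^2+t\lambda_1\|\Pi f\|_K^2\lesssim\langle(L+tP)f,f\rangle,\tag{5.2}
$$

$$
\|f-\Pi f\|_\rho^2+t\mu\|f-\Pi f\|_K^2\lesssim\langle(B+t\mu I)f,f\rangle.\tag{5.3}
$$

By (2.1) and (5.3),

$$
\langle\zeta,f\rangle^2\lesssim\|f-\Pi f\|_\infty^2\lesssim(t\mu)^{-\alpha}\langle(B+t\mu I)f,f\rangle.\tag{5.4}
$$

Multiplying by $\Lambda$ proves the second part of (4.7).

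For the first part, bound $\|\Pi f\|_\infty$ using the type of $\mathcal H_0$ and (5.2). Bound $\|f-\Pi f\|_\infty$ using (5.4) with $t=1$ and $B+\mu I\preceq(t\Lambda)^{-1}(L+tP)$. This yields

$$
\|f\|_\infty^2\lesssim\Big((t\lambda_1)^{-\alpha_0}+\frac{\mu^{-\alpha}}{t\Lambda}\Big)\langle(L+tP)f,f\rangle\le2nt^{-\alpha_0}\langle(L+tP)f,f\rangle,
$$

where the last step is (5.1). Thus (4.7) holds.

It remains to bound $\operatorname{Tr}[(LT^{-1})^p]=\|L^{1/2}T^{-1/2}\|_{2p}^{2p}$. Write $L_0=L_{\mathcal H_0}$. With $t=1$, (5.2) and (5.3) give

$$
\|(L_0+\lambda_1I)^{1/2}\Pi T^{-1/2}\|\lesssim1,\qquad
\|(L+\mu I)^{1/2}(I-\Pi)T^{-1/2}\|\lesssim\Lambda^{-1/2}.
$$

The operators $L^{1/2}\Pi T^{-1/2}$ and $L_0^{1/2}\Pi T^{-1/2}$ have the same singular values. Splitting $I=\Pi+(I-\Pi)$, we obtain

$$
\begin{aligned}
\|L^{1/2}T^{-1/2}\|_{2p}^{2p}
&\lesssim\|L_0^{1/2}(L_0+\lambda_1I)^{-1/2}\|_{2p}^{2p}+\Lambda^{-p}\|L^{1/2}(L+\mu I)^{-1/2}\|_{2p}^{2p}\\
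&\lesssim\lambda_1^{-\beta_0}+\Lambda^{-p}\mu^{-\beta}.
\end{aligned}
$$

Since $\mu=\lambda_1/\Lambda$, Theorem 5.1 gives (2.3). □

**Proof of Theorem 2.2.** Here $a_1\le\lambda_*\le1$ and $\Lambda=\max\{1,\lambda_*k^{1/\alpha}\}$. From $\lambda_*\ge\max\{a_3,a_4\}$ we get

$$
\lambda_*^{-\alpha_0}\le n,\qquad
\Lambda^{\alpha-1}\lambda_*^{-\alpha}=\min\{\lambda_*^{-\alpha},k^{1-1/\alpha}\lambda_*^{-1}\}\le n,
$$

which is (2.2). From $\lambda_*\ge\max\{a_1,a_2\}$ we get

$$
\lambda_*^{-\beta_0}\le N\lambda_*^{2r},\qquad
\Lambda^{\beta-p}\lambda_*^{-\beta}=\min\{\lambda_*^{-\beta},k^{-(p-\beta)/\alpha}\lambda_*^{-p}\}\le N\lambda_*^{2r}.
$$

Theorem 2.1 now gives the first claim. Under (2.5), each of $a_2,a_3,a_4$ is at most $a_1$, which gives the second. □

### 5.2. Proof of error bounds for distributed manifold regularization

**Proof of Theorem 3.1.** For (G2), Assumption 4(i) holds with equality for $\zeta=\sqrt{w(z,z')}(K_z-K_{z'})$.

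For (G1), take $\zeta=\sqrt{w(z,z')/8}\,(K_z-K_{z'})$ and discard the edges that meet a labeled input. Since $u(u-1)/(n+u)^2\ge\frac18$, the operator $J^TJ$ dominates the average of $\zeta\otimes\zeta$ over ordered pairs of distinct unlabeled indices. As in Hoeffding [9], this equals the average, over all orderings of the unlabeled points, of the mean over the first $k$ consecutive disjoint pairs. For each ordering these pairs are independent, so Assumption 4(i) holds.

In both cases $E\langle\zeta,f\rangle^2\ge\mathcal E(f)/8$. Since $\mathcal E$ vanishes on the separable space $\mathcal H_0$, almost surely $\zeta\perp\mathcal H_0$. Hence

$$
\langle\zeta,f\rangle^2=\langle\zeta,f-\Pi f\rangle^2\le4\|f-\Pi f\|_\infty^2 .
$$

With (3.1), this proves Assumption 4(ii) after enlarging $C_0$. Taking the expectation of the penalty gives $\eta\le\mathcal E(f_\rho)$. □

**Proof of the upper bound in Theorem 3.2.** Let $\mathcal H_0$ consist of the functions in $\mathcal H_K$ that depend only on the first $d_0$ coordinates, and let $\Pi$ average over the others. Then $\|\Pi\|=1$ and $\mathcal E(f)=2\|f-\Pi f\|_\rho^2$, so $\eta=0$ on $\mathcal F$. The estimate

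$$
\sum_{\omega\in\mathbb Z^d}\big(1+\lambda(1+|\omega|^2)^\tau\big)^{-1}\lesssim\lambda^{-d/(2\tau)}\qquad(\lambda>0)
$$

gives both parts of (2.1) for $\mathcal H_K$, the second by Cauchy–Schwarz on the Fourier series. The same sum over $\mathbb Z^{d_0}$ gives the type of $\mathcal H_0$. Now apply Theorem 3.1. □

### 5.3. Proof of the lower bounds

Fix $\lambda_1>0$ and $\lambda_2\ge0$, and let $\mathcal R$ be the supremum in (3.2). We show that $\mathcal R\gtrsim a_i^{2r}$ for each $i$.

Let $\phi_1,\phi_2,\dots$ be the real trigonometric orthonormal basis in the first $d_0$ coordinates. Order it so that the corresponding eigenvalues $\sigma_l$ of $L$ decrease. Then $\sigma_1=1$ and $\sigma_l\asymp l^{-1/\beta_0}$. In particular, for every $t\in(0,1]$ some $l$ satisfies $t\lesssim\sigma_l\le t$. The functions $\psi_l=\sqrt{\sigma_l}\,\phi_l$ are orthonormal in $\mathcal H_K$, and $J\psi_l=0$.

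*Step 1: the term $a_1$.* Let $l_0=\lceil N^{\beta_0/(2r+\beta_0)}\rceil$. For a small constant $a>0$, all the functions $aN^{-1/2}\sum_{l\le l_0}\pm\phi_l$ lie in $\mathcal F$. The law of the edges does not depend on the target. Changing one sign therefore changes the law of the data by Kullback–Leibler divergence $2a^2$, and by total variation at most $a$. By Assouad's lemma [21, Theorem 2.12], every estimator has worst-case error $\gtrsim l_0/N\ge a_1^{2r}$.

*Step 2: bias and the term $a_3$.* Put $b_l=\lambda_1E\langle G\psi_l,\psi_l\rangle$. For the target $\sigma_l^r\phi_l\in\mathcal F$, the bias of (1.2) is $-\lambda_1\sigma_l^r(EG)\phi_l$. Its $L^2$ inner product with $\phi_l$ is $-\sigma_l^rb_l$. Hence

$$
\mathcal R\ge\sigma_l^{2r}b_l^2\qquad\text{for every }l.\tag{5.5}
$$

By Cauchy–Schwarz and Jensen's inequality,

$$
b_l\ge\frac{\lambda_1}{E\langle G^{-1}\psi_l,\psi_l\rangle}=\frac{\lambda_1}{\sigma_l+\lambda_1}.
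$$

Thus $\mathcal R\gtrsim\min\{1,\lambda_1\}^{2r}$. If $\lambda_1>1$, the lower bound in (3.2) follows. We assume from now on that $\lambda_1\le1$.

Let $\mathcal V=\{g\in\mathcal H_K:g(x_1)=\dots=g(x_n)=0,\ Jg=0\}$, with orthogonal projection $P_{\mathcal V}$. The positive operator $\lambda_1G$ is the identity on $\mathcal V$, so

$$
b_l\ge E\|P_{\mathcal V}\psi_l\|_K^2.\tag{5.6}
$$

The intersection of $\mathcal V$ with the span of $\psi_1,\dots,\psi_{2n}$ has dimension at least $n$. Hence $\sum_{l\le2n}b_l\ge n$, and $b_l\ge\frac12$ for some $l\le2n$. By (5.5), $\mathcal R\gtrsim a_3^{2r}$.

*Step 3: the term $a_4$.* We modify $\psi_l$ near the labeled inputs at no cost in the graph penalty. Use the sup-distance on $\mathbb T^d$, and define $\delta$ by $\delta^d=c_1/\max\{n,k\}$, where $c_1$ is a small constant.

Start with $S=\{x_1,\dots,x_n\}$. Whenever an edge has an endpoint within distance $2\delta$ of $S$, add both its endpoints to $S$. Continue until no further edge can be added.

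Every added edge ends a chain that consists of a labeled input followed by distinct edges, each within distance $2\delta$ of its predecessor. The edges are independent and their endpoints are uniform, so each link has conditional probability at most $4(4\delta)^d$. For small $c_1$ we have $4k(4\delta)^d\le\frac12$, and therefore

$$
E|S|\le n+2n\sum_{j\ge1}\big(4k(4\delta)^d\big)^j\le3n .
$$

Let $\chi$ be the indicator of the $\delta$-neighborhood of $S$, convolved with a standard mollifier of radius $\delta/2$. Then $\chi=1$ on $S$, and $\chi=0$ at both endpoints of every edge that was not added. Since $\psi_l$ takes equal values at the two ends of each edge, $(1-\chi)\psi_l\in\mathcal V$.

The support of $\chi$ has volume at most $|S|(4\delta)^d$. For $j\le\tau$, the derivatives of order $j$ of $\chi$ and $\phi_l$ are $O(\delta^{-j})$ and $O(\sigma_l^{-j/(2\tau)})$, respectively. The norm of $\mathcal H_K$ is equivalent to the Sobolev norm of integer order $\tau$, so Leibniz's rule gives

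$$
E\|\chi\psi_l\|_K^2\le C\,n\delta^d(1+\sigma_l\delta^{-2\tau})\le Cc_1+Cc_1^{1-1/\beta}\frac{\sigma_l}{a_4},
$$

with $C$ independent of $c_1$. Fix $c_1$ so that also $Cc_1\le\frac14$. Then choose $l$ with $\sigma_l\gtrsim a_4$ for which the last term is at most $\frac14$. By (5.6), $b_l\ge1-E\|\chi\psi_l\|_K^2\ge\frac12$. Together with Step 2, this proves

$$
\mathcal R\gtrsim\lambda^{2r},\qquad\text{where }\lambda=\max\{\lambda_1,a_4\}.\tag{5.7}
$$

*Step 4: variance and the term $a_2$.* The noise contributes $V/N$ to the error, where $V=E\|GK_{x_n}\|_\rho^2$. Put $g=G_-K_{x_n}$ and $H=g(x_n)>0$. Then $\lambda_1\|g\|_K^2\le H$. By (2.1), for every $t>0$,

$$
H^2\le C_0t^{-\beta}\big(\|g\|_\rho^2+tH/\lambda_1\big).
$$

Choose $t^{1-\beta}=H\lambda_1/(2C_0)$ and use (4.8). This gives

$$
\|GK_{x_n}\|_\rho^2\gtrsim\min\{H,n\}^2(H\lambda_1)^{\beta/(1-\beta)}.\tag{5.8}
$$

To bound $H$ from below, let $\ell=\max\{k,\min\{n,\lambda_1^{-\beta}\}\}$. Rescale a fixed smooth bump to obtain $\chi$ with $0\le\chi\le1$ and $\chi(x_n)=1$, supported in the cube of volume $1/(8\ell)$ centered at $x_n$. It satisfies $\|\chi\|_K^2\lesssim\ell^{1/\beta-1}$.

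By Markov's inequality, with probability at least $\frac12$ this cube contains no edge endpoint and at most $n/(2\ell)$ of the inputs $x_1,\dots,x_{n-1}$. Work on this event. If $\ell\ge n$, the cube contains none of these inputs. If $\ell<n$, then $\ell\ge\lambda_1^{-\beta}$, and so $\langle L_-\chi,\chi\rangle\le1/\ell\le\lambda_1\ell^{1/\beta-1}$. In both cases Cauchy–Schwarz gives

$$
H\ge\frac{\chi(x_n)^2}{\langle G_-^{-1}\chi,\chi\rangle}\gtrsim\frac{\ell^{1-1/\beta}}{\lambda_1}.
$$

With (5.8), we obtain

$$
V\gtrsim\ell^{-1}\min\{n,\ \ell^{1-1/\beta}/\lambda_1\}^2.\tag{5.9}
$$

There are three cases.

- If $k\ge n$, then $\ell=k$ and $n=k^{1-1/\beta}/a_4$. The minimum in (5.9) equals $k^{1-1/\beta}/\lambda$.
- If $\ell=k<n$, then $k\ge\lambda_1^{-\beta}$, so $k^{1-1/\beta}/\lambda_1\le k<n$. The minimum is at least $k^{1-1/\beta}/\lambda$.
- If $\ell>k$, then $n>k$, $a_4=n^{-1/\beta}$ and $\ell=\lambda^{-\beta}$. The minimum is at least $\ell$.

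Hence $V\gtrsim\min\{\lambda^{-\beta},k^{1-2/\beta}\lambda^{-2}\}$. Combining this with (5.7) and minimizing over $\lambda>0$ gives

$$
\mathcal R\gtrsim\lambda^{2r}+\frac1N\min\{\lambda^{-\beta},k^{1-2/\beta}\lambda^{-2}\}\gtrsim a_2^{2r}.
$$

Steps 1–4 prove the lower bound in (3.2), and Step 1 proves the assertion about arbitrary estimators.

Finally, when $\lambda_2=0$ the estimator does not depend on the edges, so we may apply (3.2) with $k=1$. Then $a_2=N^{-1/(2r+\beta)}$ and $a_4=n^{-1/\beta}$, which gives (3.3) and completes the proof of Theorem 3.2. □
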